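# Sampling Error as an Anti-Jamming Device in Monte-Carlo Optimization with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient search on a polytope in which a Monte-Carlo estimate of the gradient is projected onto the cone of feasible directions and the step is cut at the first constraint met. With exact gradients this search can jam, and Sakalauskas (2004) protects it by ε-feasible directions. We ask whether the sampling error alone can do that job. Suppose that the gradient is Lipschitz, the step multiplier is suitably bounded, and the sampled gradients are unbiased, with uniformly nondegenerate covariance and bounded third moments. We prove that, with the smallest samples allowed by Sakalauskas's rule and a large enough constant in that rule, the unprotected search approaches the stationary set a.s. For strongly concave objectives it converges linearly in mean. Larger samples can bring jamming back. Among the sample sizes $t^a$ at iteration $t$, $a>1$, convergence is guaranteed exactly when $a\le2$. Geometrically growing samples can jam on a $C^\infty$ strongly concave problem over the four-asset portfolio simplex.

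**Key words:** Monte-Carlo method, stochastic programming, feasible directions, jamming, sample size.

## 1. Introduction

Many decision problems under uncertainty take the form

$$F(x)=Ef(x,\xi)\to\max_{x\in X},\tag{1}$$

where $\xi$ is a random vector and the feasible set

$$X=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}\tag{2}$$

is bounded and has more than one point. The simplest feasible method projects the gradient onto the cone of feasible directions and moves along it, stopping early if a constraint is met. This method can jam: the iterates bounce between constraints with ever shorter steps and converge to a non-stationary point. The classical example is due to Wolfe (1972). Its objective is continuously differentiable, but the gradient is not Lipschitz.

The known remedies change the method. One can treat nearly active constraints as active or push the direction away from them (Zoutendijk, 1960), control the release of constraints (Du and Zhang, 1989), project onto $X$ itself (Calamai and Moré, 1987), or freeze the gradient during a chain of short steps (Rinaldi and Zeffiro, 2023).

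Stochastic methods have inherited these remedies. Adaptive sampling schemes for constrained problems typically project onto $X$ (Beiser *et al.*, 2023; Xie *et al.*, 2024). Sakalauskas (2004) keeps the short steps and uses ε-feasible directions. He also introduces a rule, extending that of Sakalauskas (2000), in which the next sample size is at least inversely proportional to the last step multiplier.

This rule suggests our question. After a short step $\rho$ it permits a sampling error of order $\sqrt\rho$, whereas the true gradient has changed only by order $\rho$. *Does the Monte-Carlo error itself prevent jamming, and how large may the samples be before it ceases to do so?*

Randomness is known to help in related settings. Nondegenerate noise keeps stochastic approximation away from unstable equilibria (Pemantle, 1990). A jamming point, however, need not be an equilibrium, and the zigzag leading to it can be stable. Greenstein and Hallak (2026) make all limit points of any feasible method stationary by adding a random exploration step, which has a fixed distribution and is accepted by comparing exact function values. We share with their work the use of the Borel–Cantelli lemma. Here nothing is added to the method, no function values are used, and the noise vanishes. To our knowledge, neither the convergence of the unprotected Monte-Carlo search nor an upper limit on the sample sizes that it tolerates has been established before.

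Section 2 states the convergence theorem for Sakalauskas's rule, and Section 3 treats general rules. Section 4 gives counterexamples and the resulting exact thresholds. All proofs are in the Appendix.

## 2. Search Procedure and Convergence Analysis

Put $H=\ker A$. All gradients are understood to be projected orthogonally onto $H$. The cone of feasible directions at $x\in X$ is

$$V(x)=\{g\in H\mid g_j\ge0\text{ whenever }x_j=0\},$$

and $g_{V(x)}$ denotes the projection of $g$ onto it. Fix a step bound $\hat\rho>0$. We use two assumptions.

**(A)** $F$ is differentiable, $\nabla F$ is Lipschitz on $X$ with a constant $L>0$, and $\hat\rho\le1/L$.

**(B)** The sampled gradient $\gamma(x,\xi)\in H$ is jointly measurable. There are $K,\lambda>0$ such that its error $\Delta=\gamma(x,\xi)-\nabla F(x)$ satisfies, for all $x\in X$ and $u\in H$,

$$E\Delta=0,\qquad E|\Delta|^2\le K,\qquad E\langle\Delta,u\rangle^2\ge\lambda|u|^2 .$$

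Moreover, $\sup_{x\in X}E|\Delta|^3<\infty$.

Let $\mathcal F_t$ be the σ-algebra generated by the samples drawn before iteration $t$. A *sample size rule* chooses an $\mathcal F_t$-measurable positive integer $N_t$. Starting from $x^0\in X$, we draw fresh independent copies $\xi^{t,i}$ of $\xi$ and set

$$g^t=\frac1{N_t}\sum_{i=1}^{N_t}\gamma(x^t,\xi^{t,i}),\qquad G^t=(g^t)_{V(x^t)},\tag{3}$$

$$x^{t+1}=x^t+\rho_tG^t,\qquad \rho_t=\min\Big\{\hat\rho,\ \min_{j:\,G^t_j<0}\frac{x^t_j}{|G^t_j|}\Big\}.\tag{4}$$

This is the method of Sakalauskas (2004) with the tolerance ε set to zero. We call step $t$ *full* if $\rho_t=\hat\rho$, and *blocked* otherwise. The search *jams* if $\sum_t\rho_t<\infty$. Write

$$r_t=|x^t-x^{t-1}|,\qquad \pi_t=|\nabla F(x^t)_{V(x^t)}|,\qquad F^*=\max_XF .$$

Since

$$\langle\nabla F(x^t),y-x^t\rangle\le\pi_t|y-x^t|,\qquad y\in X,\tag{5}$$

the relation $\pi_t\to0$ implies that every limit point of $\{x^t\}$ is stationary.

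Sakalauskas's rule is a lower bound on $N_{t+1}$. We take the smallest integer that it allows, and double the sample when the bound is undefined:

$$N_{t+1}=\Big\lceil\frac{\hat\rho\,C}{\rho_t|G^t|^2}\Big\rceil\ \text{ if }G^t\ne0,\qquad N_{t+1}=2N_t\ \text{ if }G^t=0.\tag{6}$$

**Theorem 1.** *Let (A) and (B) hold, and let the sample sizes follow (6) with $C\ge32K$. Then, for any $x^0\in X$ and $N_0\ge1$:*

*a) almost surely the full steps have positive lower density, $\pi_t\to0$, and $\min_{s\le t}\pi_s^2=o(1/t)$;*

*b) if $F$ is also strongly concave, then $E\big(F^*-F(x^t)\big)\le cq^t$ for some $c<\infty$ and $q<1$.*

Neither nondegeneracy of the polytope nor strict complementarity is required.

The proof rests on two observations. First, if the search runs twice along the same face into the same constraint, its speed towards that constraint is bounded by a multiple of the intervening variation of $g^t$. Second, with probability bounded below, a sampling error on the scale of this variation turns every such slow approach into a retreat. In effect the noise occasionally performs Zoutendijk's push-off. A combinatorial argument shows that a fixed number of consecutive successes forces a long step, however different the scales of the successive errors are.

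## 3. General Sample Size Rules

The standard condition $\sum1/N_t<\infty$ asks the samples to be large. The next result shows that jamming requires them to be much larger.

**Theorem 2.** *Let (A) and (B) hold. There is $c_0>0$ such that the following holds almost surely, for any $x^0\in X$ and any sample size rule with $\sum_t1/N_t<\infty$ a.s. If the search does not jam, then $\pi_t\to0$. If it jams, then*

$$\limsup_{t\to\infty}\frac{N_t\,r_t^2}{\log t}\ge c_0\qquad\text{and}\qquad\sum_t\Big(\max_{s\le t}N_s\Big)^{-1/2}<\infty.\tag{7}$$

For such rules, each of the conditions

$$N_t\,|x^t-x^{t-1}|^2=o(\log t),\qquad\qquad \sum_t\Big(\max_{s\le t}N_s\Big)^{-1/2}=\infty\tag{8}$$

therefore replaces the anti-jamming device. Both involve only quantities that the user observes.

## 4. Counterexample

We use the feasible set of the portfolio example in Sakalauskas (2004), with Gaussian noise:

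$$X=\Big\{x\in\mathbb R^4\ \Big|\ x\ge0,\ \sum_jx_j=1\Big\},\qquad f(x,\xi)=F(x)+\tau\langle\xi,x\rangle,\qquad\gamma=\nabla_xf.\tag{9}$$

Here $\xi$ is standard normal in $H$. Assumption (B) holds for $\tau>0$ with $K=3\tau^2$, while $\tau=0$ gives exact gradients. We also consider the powers of rule (6):

$$N_{t+1}=\Big\lceil\Big(\frac{\hat\rho\,C}{\rho_t|G^t|^2}\Big)^{\beta}\Big\rceil\ \text{ if }G^t\ne0,\qquad N_{t+1}=2N_t\ \text{ if }G^t=0.\tag{10}$$

**Theorem 3.** *Let $0<\hat\rho\le1/2$ and $0<p<1$. Suppose that the sample size rule satisfies one of the following conditions:*

*a) $N_t\ge\nu_t$ for a deterministic positive sequence with $\sum_t\sqrt{\log(t+2)/\nu_t}<\infty$;*

*b) for some $c>0$, $N_tr_t^2\ge c\log(t+2)$ whenever $t\ge1$ and $r_t>0$;*

*c) it is rule (10) with $\beta>2$ and $C>0$.*

*Then there are a strongly concave $F$ with 2-Lipschitz gradient, a point $x^0$ and a number $\tau_0>0$ with the following property. On problem (9) with $0\le\tau\le\tau_0$, with probability at least $p$, the search jams and converges to the non-stationary point $(0,0,\frac12,\frac12)$.*

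*In case a) this event has positive probability for every $\tau$, and $F$ can be taken of class $C^2$. If $\nu_t$ grows faster than every power of $t$, then $F$ can be taken of class $C^\infty$.*

Call a rule *safe* if it gives $\pi_t\to0$ a.s. from every starting point, whenever (A) and (B) hold. For rule (10) it is understood that $C\ge32K$.

**Corollary.** *a) The rule $N_t=\lceil(t+1)^a\rceil$, $a>1$, is safe if and only if $a\le2$.*

*b) Rule (10) with $\beta\ge1$ is safe if and only if $\beta\le2$.*

*c) In the first condition of (8), $o(\log t)$ cannot be replaced by $O(\log t)$.*

Theorem 3a) also covers geometric growth of $N_t$, a common choice for strongly concave problems. A preassigned geometric schedule can thus jam on a $C^\infty$ problem on which the adaptive rule (6) converges linearly.

## 5. Conclusion

Under (A) and (B), Monte-Carlo search along feasible directions needs no ε-tolerance when the samples follow (6) with $C\ge32K$. Without the tolerance, however, the sample size has an upper limit as well as a lower one. We have located this limit exactly for power schedules, for powers of rule (6), and in order of magnitude relative to the last step length.

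Two limitations remain. Our constants deteriorate very rapidly with the dimension, so the rates in Theorem 1 are qualitative. For general nondecreasing schedules, the series tests in (8) and in Theorem 3a) differ by a factor $\sqrt{\log t}$, and we do not decide the cases in between.

## Appendix

Write $e^t=g^t-\nabla F(x^t)$ and $w^t=g^t-G^t$. For $J\subset\{1,\dots,n\}$, let $P_J$ be the orthogonal projector onto $H_J=\{u\in H\mid u_j=0,\ j\in J\}$. Put $J_t=\{j\mid x^t_j=G^t_j=0\}$. Small displacements of $G^t$ within $H_{J_t}$ stay in $V(x^t)$, so

$$G^t=P_{J_t}g^t.\tag{1A}$$

Projection onto a cone gives $\langle w^t,G^t\rangle=0$ and $\langle w^t,y-x^t\rangle\le0$ for $y\in X$. Hence also $\langle w^t,y-x^{t+1}\rangle\le0$ for $y\in X$. As $X-x^{t+1}$ generates $V(x^{t+1})$, we have

$$\langle w^t,G^t\rangle=0,\qquad\langle w^t,G^{t+1}\rangle\le0.\tag{2A}$$

For a blocked step $t$, let $j_t$ be the least index attaining the inner minimum in (4). We call $(J_t,j_t)$ the *label* of the step and $|G^t_{j_t}|$ its *impact speed*. Lemmas 1–3 are deterministic.

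**Lemma 1.** *Let the blocked steps $s<t$ have the same label, and put $\omega=\max_{s\le i\le t}|g^i-g^s|$. Then both impact speeds are at most $4(t-s)\omega$.*

*Proof.* Let the label be $(J,j)$. Put

$$u^i=g^s-w^i=G^i-(g^i-g^s),\qquad d^i=u^{i+1}-u^i=w^i-w^{i+1}.$$

By (2A), $\langle G^{i+1},d^i\rangle\le0$. Therefore, for $s\le i<t$,

$$|u^{i+1}|^2-|u^i|^2+|d^i|^2=2\langle u^{i+1},d^i\rangle\le2\omega|d^i| .$$

By (1A), $u^s=P_Jg^s$ and $P_Jw^t=0$. Thus $P_Ju^t=u^s$, and $|u^t|\ge|u^s|$. Summing over $i$ gives

$$\sum_{i=s}^{t-1}(|d^i|-\omega)^2\le(t-s)\omega^2,$$

so that $|d^s|\le(1+\sqrt{t-s})\,\omega$.

Since $x^{s+1}_j=0$, we have $G^s_j<0\le G^{s+1}_j$. Hence

$$|G^s_j|\le|G^{s+1}-G^s|\le|d^s|+\omega\le(2+\sqrt{t-s})\,\omega .$$

Finally, $|G^t-G^s|=|P_J(g^t-g^s)|\le\omega$, and $3+\sqrt{t-s}\le4(t-s)$. ∎

From now on let $M=2^{n2^n}$ and $B=12M^2$.

**Lemma 2.** *Let $I$ consist of $M$ consecutive indices. Let the numbers $\delta_t>0$, $t\in I$, satisfy $|g^t-g^{t-1}|\le3\max\{\delta_{t-1},\delta_t\}$ whenever $t-1,t\in I$. Then it is impossible that every step $t\in I$ is blocked with impact speed greater than $B\delta_t$.*

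*Proof.* Suppose the contrary. In any subinterval of $I$, choose $t$ with the largest $\delta_t$. Any two vectors $g^i$ in that subinterval differ by at most $3M\delta_t$. If the label of $t$ occurred twice there, Lemma 1 would bound the impact speed of step $t$ by $4M\cdot3M\delta_t=B\delta_t$. So every subinterval contains a label that occurs in it exactly once.

A word on $k$ letters with this property has length at most $2^k-1$. This is the standard bound for conflict-free colourings of intervals (cf. Even *et al.*, 2003). It follows by induction, since a letter occurring once splits the word into two such words on $k-1$ letters. There are at most $n2^n$ labels, so $M\le M-1$, a contradiction. ∎

**Lemma 3.** *There are $\eta_0>0$, $\theta\in(0,\frac14]$ and $Q>1$, depending only on $X$, with the following property. For $x\in X$, $g\in H$ and $\sigma>0$, one can choose measurably $\delta\in[\sigma,Q^n\sigma]$ and $z\in H$, $|z|\le\delta/2$, so that for every $e\in H$ with $|e-z|\le\theta\delta$ the vector $G'=(g+e)_{V(x)}$ satisfies*

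$$G'_j\notin[-B\delta,0)\qquad\text{whenever }0<x_j\le\eta_0 .$$

*Proof.* If no point of $X$ vanishes on all of an index set $S$, then $\min_{x\in X}\max_{j\in S}x_j>0$ by compactness. Take $\eta_0$ smaller than all these numbers. Then for each $x\in X$ some $\bar x\in X$ vanishes on $\{j\mid x_j\le\eta_0\}$. A suitable multiple $d\in H$ of $x-\bar x$ satisfies

$$d_j=0\ \text{ if }x_j=0,\qquad d_j\ge1\ \text{ if }0<x_j\le\eta_0 .$$

These requirements depend only on two index sets, so $d$ can be taken from a fixed finite list. Choose $\theta\le1/4$ such that $|d|\le1/(4\theta)$ on this list, and put $Q=(B+1)/\theta$.

Let $G=g_{V(x)}$. The $n+1$ intervals $[-(B+1)\delta,-\theta\delta)$ with $\delta=\sigma,Q\sigma,\dots,Q^n\sigma$ are disjoint. Take the least such $\delta$ whose interval contains no component of $G$, and put $z=2\theta\delta d$. Then $|z|\le\delta/2$. Since $\pm d\in V(x)$, we have $(g+z)_{V(x)}=G+z$. Projection is nonexpansive, so

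$$|G'-G-z|\le\theta\delta,\qquad|G'-G|\le|e|\le\delta .$$

Let $0<x_j\le\eta_0$. If $G_j\ge-\theta\delta$, the first inequality gives $G'_j\ge0$. Otherwise $G_j<-(B+1)\delta$, and the second gives $G'_j<-B\delta$. ∎

**Lemma 4.** *Let (B) hold, and let $e_N(x)$ be the error of the mean of $N$ sampled gradients at $x$. There are $\delta_0,\kappa_0>0$ such that*

$$P\big(|e_N(x)-z|\le\theta\delta\big)\ge\exp(-\kappa_0N\delta^2)$$

*whenever $x\in X$, $N^{-1/2}\le\delta\le\delta_0$, $z\in H$ and $|z|\le\delta$.*

*Proof.* There are $m_0\ge1$ and $p_0\in(0,1)$ such that

$$P\big(|\sqrt m\,e_m(x)-y|\le\theta\big)\ge p_0\qquad(m\ge m_0,\ x\in X,\ y\in H,\ |y|\le2).\tag{3A}$$

Otherwise these probabilities would tend to zero along a sequence of triples $(m,x,y)$ with $m\to\infty$. Along a subsequence, $y$ converges and the covariances converge to a nondegenerate limit. By Lyapunov's central limit theorem, $\sqrt m\,e_m(x)-y$ then converges in law to a nondegenerate Gaussian vector in $H$. This vector lies in the open ball of radius $\theta$ about the origin with positive probability, a contradiction.

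Put $\delta_0=m_0^{-1/2}$ and $m_1=\lceil\delta^{-2}\rceil\le N$. Split the sample into $\lfloor N/m_1\rfloor\le N\delta^2$ blocks with sizes $m\in[m_1,2m_1)$. For each block, $m\ge m_0$ and $1\le\sqrt m\,\delta\le2$. By (3A) with $y=\sqrt m\,z$, each block error lies within $\theta\delta$ of $z$ with probability at least $p_0$. The blocks are independent and balls are convex, so $\kappa_0=\log(1/p_0)$ works. ∎

Given $\eta>0$ and $h\ge1$, call an index $s\ge1$ *$h$-exceptional* if at least one of the following holds:

$$\text{(i) step $s$ is full;}\qquad\text{(ii) }N_sr_s^2>h;\qquad\text{(iii) }\max\{r_s,r_{s+1},N_s^{-1/2}\}>\eta .$$

This event belongs to $\mathcal F_{s+1}$.

**Lemma 5.** *Let (A) and (B) hold. There are $\eta,\kappa>0$ such that, for every sample size rule and all $h\ge1$, $t\ge1$,*

$$P\big(\text{some }s\in\{t,\dots,t+M-1\}\text{ is $h$-exceptional}\ \big|\ \mathcal F_t\big)\ge\exp(-\kappa h).$$

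*For fixed $h$, the $h$-exceptional indices have positive lower density a.s.*

*Proof.* Put $\Lambda=Q^n\max\{L,1\}$ and $\eta=\min\{\eta_0,\delta_0/\Lambda\}$. Let $U_s\in\mathcal F_s$ be the event that $N_sr_s^2\le h$, $r_s\le\eta$ and $N_s^{-1/2}\le\eta$. Apply Lemma 3 with

$$x=x^s,\qquad g=\nabla F(x^s),\qquad\sigma=\max\{Lr_s,N_s^{-1/2}\}$$

to obtain $\mathcal F_s$-measurable $\delta_s$ and $z^s$. On $U_s$ we have $N_s^{-1/2}\le\delta_s\le\delta_0$ and $N_s\delta_s^2\le\Lambda^2h$. By Lemma 4, the event

$$Y_s=U_s^c\cup\{|e^s-z^s|\le\theta\delta_s\}\in\mathcal F_{s+1}$$

satisfies $P(Y_s\mid\mathcal F_s)\ge\exp(-\kappa_0\Lambda^2h)$. Hence $Y_t,\dots,Y_{t+M-1}$ all occur with conditional probability at least $\exp(-\kappa h)$, where $\kappa=M\kappa_0\Lambda^2$.

Suppose that they all occur and that none of these $M$ indices is $h$-exceptional. Then every $U_s$ occurs, so $|e^s-z^s|\le\theta\delta_s$ and $|e^s|\le\delta_s$. For consecutive indices in the window,

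$$|g^s-g^{s-1}|\le\delta_s+Lr_s+\delta_{s-1}\le3\max\{\delta_{s-1},\delta_s\}.$$

Each step $s$ is blocked, and $j=j_s$ satisfies $0<x^s_j=\rho_s|G^s_j|\le r_{s+1}\le\eta_0$. As $G^s_j<0$, Lemma 3 gives $|G^s_j|>B\delta_s$. This contradicts Lemma 2 and proves the bound.

For the last assertion, divide the indices into consecutive windows of length $M$. By the strong law for bounded martingale differences, the windows containing an $h$-exceptional index have lower density at least $\exp(-\kappa h)$ a.s. ∎

**Lemma 6.** *Let (A) and (B) hold. Then*

$$\tfrac14\rho_t|G^t|^2-\hat\rho|e^t|^2\le F(x^{t+1})-F(x^t)\le2\rho_t|G^t|^2+\hat\rho|e^t|^2.\tag{4A}$$

*If $\sum1/N_t<\infty$ a.s., then almost surely $e^t\to0$, $\sum\rho_t|G^t|^2<\infty$, $r_t\to0$, and $|G^t|$ and $\pi_t$ tend to the same finite limit.*

*Proof.* By (2A), $\langle\nabla F(x^t),G^t\rangle=|G^t|^2-\langle e^t,G^t\rangle$. The Taylor remainder is at most $L\rho_t^2|G^t|^2/2\le\rho_t|G^t|^2/2$ in absolute value. Also $|\langle e^t,G^t\rangle|\le|G^t|^2/4+|e^t|^2$. This gives (4A).

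Since $E(|e^t|^2\mid\mathcal F_t)\le K/N_t$ is summable a.s., so is $|e^t|^2$. As $F$ is bounded, (4A) gives $\sum\rho_t|G^t|^2<\infty$. Hence $r_{t+1}^2\le\hat\rho\rho_t|G^t|^2\to0$. It follows that $G^t$ is bounded, $\pi_t-|G^t|\to0$ and $g^{t+1}-g^t\to0$. By (2A), $|G^{t+1}|^2\le\langle G^{t+1},g^{t+1}-w^t\rangle$, and so

$$|G^{t+1}|\le|G^t|+|g^{t+1}-g^t|=|G^t|+o(1).\tag{5A}$$

Suppose that $\liminf|G^t|<c_1<c_2<\limsup|G^t|$. Choose $s_k<t_k$ with $s_k\to\infty$ such that

$$|G^{s_k}|<c_1,\qquad|G^t|\ge c_1\ \ (s_k<t\le t_k),\qquad|G^{t_k}|>c_2 .$$

The path from $x^{s_k}$ to $x^{t_k}$ has length at most $r_{s_k+1}+c_1^{-1}\sum_{t>s_k}\rho_t|G^t|^2$, which tends to zero. Along a subsequence these paths shrink to a point $\bar x$.

Choose $c\in(c_1,c_2)$ different from the finitely many numbers $|P_J\nabla F(\bar x)|$. Let $i_k$ be the first index in $(s_k,t_k]$ with $|G^{i_k}|>c$. By (5A), $|G^{i_k}|\to c$. But $g^{i_k}\to\nabla F(\bar x)$, so (1A) forces $c$ to be one of the excluded numbers. Hence $|G^t|$ converges. ∎

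We shall use the following fact twice.

(∗) *A nonnegative nonincreasing sequence that is summable along a set of positive lower density is summable.*

Indeed, the $k$-th element of the set is at most $mk$ for some integer $m$. The sequence is therefore summable along the multiples of $m$, and hence summable.

### Proof of Theorem 2

If $\sum\rho_t=\infty$, the limit in Lemma 6 must be zero. This proves the first assertion.

Apply Lemma 5 to the windows $\{kM+1,\dots,kM+M\}$, $k\ge1$, with $h_k=\max\{1,\kappa^{-1}\log k\}$. We have $\sum\exp(-\kappa h_k)=\infty$. By Lévy's conditional Borel–Cantelli lemma, almost surely the $k$-th window contains an $h_k$-exceptional index for infinitely many $k$.

If the search jams, then $\rho_t\to0$, $r_t\to0$ and $N_t\to\infty$. So (i) and (iii) occur only finitely often, and the late exceptional indices satisfy (ii). This gives the first relation in (7), with $c_0=1/\kappa$.

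Jamming also implies $\sum r_t<\infty$, because $G^t$ is bounded. All large 1-exceptional indices $s$ satisfy

$$r_s>N_s^{-1/2}\ge\big(\max_{i\le s}N_i\big)^{-1/2}.$$

These indices have positive lower density, so (∗) gives the second relation. ∎

### Proof of Theorem 1

Below, $c$ denotes finite constants independent of $t$ and of the sample path. Put

$$W_t=F^*-F(x^t)+\frac{4\hat\rho K}{N_t},\qquad D_t=\rho_t|G^t|^2+|e^t|^2+\frac1{N_t}.$$

Rule (6) implies

$$\frac1{N_{t+1}}\le\frac{\rho_t|G^t|^2}{\hat\rho C}+\frac1{2N_t}.\tag{6A}$$

As in the martingale argument of Sakalauskas (2004), we combine this with the ascent inequality. From (4A) and $C\ge32K$,

$$E(W_{t+1}\mid\mathcal F_t)\le W_t-\tfrac18E\big(\rho_t|G^t|^2\mid\mathcal F_t\big)-\frac{\hat\rho K}{N_t}.$$

Consequently

$$E(D_t\mid\mathcal F_t)\le c\,\big(W_t-E(W_{t+1}\mid\mathcal F_t)\big).\tag{7A}$$

Since $W_t\ge0$, we get $\sum D_t<\infty$ a.s. In particular, Lemma 6 applies.

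a) Put $h=1+\hat\rho^2C+(\operatorname{diam}X)^2$. By (6), $N_tr_t^2\le h$ for all $t\ge1$, so (ii) never occurs. Condition (iii) occurs only finitely often. By Lemma 5 the full steps have positive lower density, and Theorem 2 gives $\pi_t\to0$.

Every $h$-exceptional index $s$ satisfies

$$\pi_s^2\le c\,(D_{s-1}+D_s).\tag{8A}$$

In case (i) this follows from $\pi_s\le|G^s|+|e^s|$. In case (iii) we have $D_{s-1}+D_s\ge\eta^2\min\{1,1/\hat\rho\}$, while $\pi_s\le\max_X|\nabla F|$.

By (8A) and (∗), the nonincreasing sequence $\min_{s\le t}\pi_s^2$ is summable. It is therefore $o(1/t)$.

b) Let $F$ be $\mu$-strongly concave. Then (5) gives $F^*-F(x^s)\le\pi_s^2/(2\mu)$. If some $s\in\{t+1,\dots,t+M\}$ is $h$-exceptional, then (8A) and the upper bound in (4A) yield

$$W_t=\big(F^*-F(x^s)\big)+\big(F(x^s)-F(x^t)\big)+\frac{4\hat\rho K}{N_t}\le c\sum_{i=t}^{t+M}D_i .$$

Given $\mathcal F_t$, this event has probability at least $\exp(-\kappa h)$. Using (7A), we obtain

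$$\exp(-\kappa h)\,EW_t\le c\sum_{i=t}^{t+M}ED_i\le c\,(EW_t-EW_{t+M+1}).$$

Thus $EW_t$ is nonincreasing and contracts by a fixed factor every $M+1$ iterations. ∎

### Construction of the counterexample

We build a zigzag that corrects its own errors. Let $X$ be the simplex in (9), and let $x^*=(0,0,\frac12,\frac12)$.

**Lemma 7.** *Given $\hat\rho>0$, there is $\epsilon>0$ with the following property. Let $\{\ell_t\}$ and $\{\alpha_t\}$ be positive sequences such that*

$$\sum_t\ell_t\le\epsilon,\qquad\alpha_t\le\epsilon\ell_t,\qquad\frac{\ell_{t+1}}{\ell_t},\ \frac{\alpha_{t+1}}{\alpha_t}\in\Big[\frac1{1+\epsilon},\,1+\epsilon\Big].$$

*Then there are $x^0\in X$ and a strongly concave $F$ with 2-Lipschitz gradient, for which $x^*$ is not stationary, such that:*

*A) if $|e^i|\le\epsilon\alpha_i$ for all $i\le t$, then $\rho_t\le2\ell_t$ and $0<|G^t|\le1$;*

*B) if $|e^i|\le\epsilon\alpha_i$ for all $i$, then $x^t\to x^*$;*

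*C) if $m\ge2$ and $\alpha_t/\ell_t^{m-1}\to0$, then $F\in C^m$.*

*Proof.* The constants in $O(\cdot)$ are absolute, except that they may depend on $m$ in bounds for $m$-th derivatives. Take the basis

$$k^1=(1,0,-\tfrac12,-\tfrac12),\qquad k^2=(0,1,-\tfrac12,-\tfrac12),\qquad k^3=(0,0,\tfrac12,-\tfrac12)$$

of $H$. Here $k^3$ is orthogonal to $k^1$ and $k^2$. Every $y\in H$ equals $y_1k^1+y_2k^2+\zeta(y)k^3$, where $\zeta(y)=y_3-y_4$.

*The objective.* Let $\chi$ be a smooth function on $H$, equal to 1 for $|y|\le1/8$ and to 0 for $|y|\ge1/4$. For even $t$ put

$$\Phi_t(y)=\chi(y)\,\big\langle(1+\zeta(y))k^2-(1+2\zeta(y))k^1,\ y\big\rangle .$$

For odd $t$, interchange $k^1$ and $k^2$. With $v=(0,0,1,0)=x^*+k^3$ and $y^t=x^*-\big(\sum_{i\ge t}\ell_i\big)k^3$, define on $x^*+H$

$$F(x)=-\tfrac12|x-v|^2+\sum_{t\ge0}\alpha_t\ell_t\,\Phi_t\Big(\frac{x-y^t}{\ell_t}\Big).$$

The centres $y^t$ lie on a line, with $|y^{t+1}-y^t|=\ell_t/\sqrt2$. For small $\epsilon$, the terms of the series therefore have disjoint supports, none containing $x^*$.

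The $m$-th derivatives of the $t$-th term are $O(\alpha_t\ell_t^{1-m})$. This proves C). It also shows that the series converges in $C^1$ and that its partial sums have Hessians $O(\epsilon)$. So for small $\epsilon$, $F$ is strongly concave with 2-Lipschitz gradient. Moreover, $\nabla F(x^*)=k^3\in V(x^*)$, so $x^*$ is not stationary.

*The trajectory.* Define

$$T(\varphi,\psi)=\Big(\varphi-1+\frac{1+\psi}{1+2\varphi},\ \ \frac{(1+\psi)(1+\varphi)}{1+2\varphi}-1\Big).$$

This map fixes the origin, and its derivative there sends $(\varphi,\psi)$ to $(\psi-\varphi,\psi-\varphi)$. In the norm $\|(\varphi,\psi)\|=|\varphi|+4|\psi-\varphi|$, the derivative has norm at most $1/4$. Fix $R\in(0,\frac1{20}]$ such that $T$ maps the ball of radius $R$ into the ball of radius $R/2$.

We show by induction that, as long as the earlier errors obey the stated bounds,

$$x^t=y^t+\ell_t\big(\varphi_tk^3+\alpha_t(1+\psi_t)k^1\big),\qquad\|(\varphi_t,\psi_t)\|\le R\tag{9A}$$

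for even $t$, and the same with $k^2$ in place of $k^1$ for odd $t$. Define $x^0$ by $\varphi_0=\psi_0=0$.

By symmetry let $t$ be even. Then $|x^t-y^t|<\ell_t/8$. Differentiating $F$ and using $|e^t|\le\epsilon\alpha_t$, we get

$$g^t=(1+O(\epsilon))k^3-\alpha_t(1+2\varphi_t+O(\epsilon))k^1+\alpha_t(1+\varphi_t+O(\epsilon))k^2 .$$

The only zero coordinate of $x^t$ is the second, and $g^t_2>0$. Hence $G^t=g^t$ and $0<|G^t|\le1$. The coordinates $x^t_3$ and $x^t_4$ are close to $1/2$. For small $\epsilon$, the step is thus blocked by the first coordinate, with

$$\rho_t=\frac{\ell_t(1+\psi_t)}{1+2\varphi_t+O(\epsilon)}\le2\ell_t<\hat\rho .$$

Substitute this in (4) and use $y^{t+1}=y^t+\ell_tk^3$. The point $x^{t+1}$ then has the form required for odd indices, with

$$(\varphi_{t+1},\psi_{t+1})=T(\varphi_t,\psi_t)+O(\epsilon).$$

For small $\epsilon$ its norm is at most $R/2+O(\epsilon)\le R$. This completes the induction and proves A). Assertion B) follows from (9A). ∎

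### Proof of Theorem 3

Let $\Omega_t\in\mathcal F_t$ be the event that $|e^i|\le\epsilon\alpha_i$ for all $i<t$. We choose the sequences in Lemma 7 so that

$$N_t\alpha_t^2\ge m_t\log(t+2)\quad\text{on }\Omega_t,\tag{10A}$$

where the numbers $m_t$ are deterministic, independent of $\tau$, and bounded away from zero.

*Case a).* Every positive summable sequence $u_t$ admits a positive summable sequence $u'_t$ with $u'_t/u_t\to\infty$. The sequence

$$u''_t=\sum_{i\ge0}(1+\epsilon)^{-|t-i|}u'_i$$

has the same two properties, and its consecutive ratios lie in $[(1+\epsilon)^{-1},1+\epsilon]$.

Apply this construction to $u_t=\sqrt{\log(t+2)/\nu_t}$ to obtain $\alpha_t$, and then to $\alpha_t$ to obtain $\ell_t$. Multiply $\ell_t$ and then $\alpha_t$ by small constants, so that Lemma 7 applies. Then (10A) holds with $m_t\to\infty$. Also $\alpha_t/\ell_t\to0$, so $F\in C^2$.

If $\nu_t$ grows faster than every power, use $u'_t=(t+1)u_t$ in constructing $\alpha_t$, and take $\ell_t=(t+t_0)^{-2}$ with $t_0$ large. Then $\alpha_t$ decays faster than every power, and $F\in C^\infty$.

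*Cases b) and c).* Take $\ell_t=\epsilon^2(1+\epsilon)^{-t-1}$ and $\alpha_t=\epsilon\ell_t$. On $\Omega_t$, $t\ge1$, Lemma 7 gives

$$0<r_t\le2\ell_{t-1},\qquad0<\rho_{t-1}|G^{t-1}|^2\le2\ell_{t-1}.$$

In case b), the first bound gives (10A). In case c), the second shows that $N_t\alpha_t^2$ is at least a constant times $\ell_t^{2-\beta}$, which grows geometrically. For $t=0$ use $N_0\ge1$.

*The probability.* For $\tau=0$ all the events $\Omega_t$ occur. Let $\tau>0$. Given $\mathcal F_t$, the error $e^t$ is distributed as $\tau\xi/\sqrt{N_t}$. Hence

$$P\Big(\bigcap_t\Omega_t\Big)\ge\prod_{t\ge0}P\Big(|\xi|^2\le\frac{\epsilon^2m_t\log(t+2)}{\tau^2}\Big).$$

Each factor is positive. Since $E\exp(|\xi|^2/4)=2^{3/2}<3$, the $t$-th factor is at least $1-3(t+2)^{-\epsilon^2m_t/(4\tau^2)}$. The product therefore tends to 1 as $\tau\to0$. If $m_t\to\infty$, it is positive for every $\tau$. On $\bigcap_t\Omega_t$, Lemma 7 gives $\sum\rho_t<\infty$ and $x^t\to x^*$. ∎

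### Proof of the Corollary

a) For $1<a\le2$ we have $\sum1/N_t<\infty$ and $\sum N_t^{-1/2}=\infty$, so Theorem 2 gives $\pi_t\to0$. For $a>2$, Theorem 3a) applies, and (5) excludes $\pi_t\to0$ on the event described there.

b) For $\beta>2$, use Theorem 3c) with $\tau>0$ so small that $C\ge32K$.

Let $1\le\beta\le2$. Since $\min\{1,u^\beta\}\le u$ for $u\ge0$, rule (10) satisfies (6A). Hence (7A) holds and $\sum1/N_t<\infty$ a.s. If the limit in Lemma 6 is positive, then $\sum\rho_t<\infty$, and

$$N_{t+1}r_{t+1}^2=O(\rho_t^{2-\beta})=O(1).$$

By (7) this event has probability zero.

c) Take $N_t=\lceil\log(t+2)/r_t^2\rceil$ if $r_t>0$, and $N_t=2N_{t-1}$ otherwise. Then $N_tr_t^2=O(\log t)$. Since $r_{t+1}^2\le\hat\rho\rho_t|G^t|^2$, inequality (6A) holds with $C=32K$ from some deterministic index on. Hence $\sum1/N_t<\infty$ a.s. By Theorem 3b), this rule can nevertheless jam at a non-stationary point. ∎
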